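# Collision-free distributed optimization with order-optimal cohesion for heterogeneous linear multi-agent systems with inequality constraints

Claude

*Autonomous unpublished manuscript*

*Abstract:* - If $N$ agents in $\mathbb R^d$, $d\ge2$, keep a safety distance $r$, one of them must stay at a distance of order at least $rN^{1/d}$ from the solution $y^*$ of their optimization problem. This paper shows that a short-range potential field attains this limit. The agents are linear, heterogeneous, stabilizable and able to hold any constant output. They have smooth strongly convex costs and smooth convex constraints with a common Slater point. They communicate over a strongly connected, possibly weight-unbalanced digraph, and both ways when closer than $5r$. From every state of rest with separations above $2r$, the proposed algorithm avoids collisions and drives the centroid of the outputs to $y^*$. From almost every such state, all outputs end within $c\,rN^{1/d}$ of $y^*$, where $c$ depends only on $d$. The key result is that every second-order critical point of the potential has this radius at most, although other critical points have radius linear in $N$. For a common smooth convex cost on a compact convex region, the same method compares a local barrier method with the global optimum for bodies larger by a constant factor.

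*Key-Words:* - Distributed optimization, Collision avoidance, Multi-agent systems, Weight-unbalanced digraphs, Local minima, Optimal transport

## 1 Introduction

Distributed optimization lets a team of vehicles or sensors choose a common operating point from private data, with rendezvous and source localization as typical uses. Algorithms are available in discrete time, [2], in continuous time, [3], and over weight-unbalanced digraphs, [4]. In [5], the agents were heterogeneous linear systems. In [1], Yang, Yu and Gao added local inequality constraints to this setting and named collision avoidance as future work. In [6], transient output constraints were enforced by a reference governor.

These algorithms send all agents to one point, which physical agents cannot do. In [7], [8], optimization was therefore combined with flocking, so that the center of the group reaches the optimum while potentials in the style of [9], [10] keep the agents apart. This leaves open how close to the optimum the agents themselves come.

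That question concerns the size of a swarm. In [11], the size was bounded independently of $N$, but the repulsion was bounded and no separation was guaranteed. In [12], the size of the equilibria under unbounded repulsion was bounded by a multiple of $N-1$. In [13], collision avoidance and convergence were proved for Lennard-Jones potentials. In [14], the scaling with $N$ was studied through statistical mechanics and simulation. To our knowledge, no bound better than linear in $N$ has been proved for the limits of a short-range potential-field controller that guarantees a fixed separation.

The difficulty is nonconvexity. A straight queue is an equilibrium, so first-order conditions cannot give a sublinear bound. A global minimizer can be compared with a lattice, but a gradient flow need not find one. Hard disks even admit arbitrarily sparse packings in which no single disk can move, [15]. One could assign lattice sites and plan paths to them. This paper shows that such planning is unnecessary, up to a constant factor. The contributions, all for $d\ge2$, are as follows.

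(1) For an explicit short-range barrier and a quadratic or logarithmic attraction, every second-order critical point has radius at most $c\,rN^{1/d}$, where $c$ depends only on $d$ (Theorem 1). This order is optimal.

(2) Under Assumptions 1-4 below, a distributed algorithm for the problem of [1] avoids collisions from every state of rest with separations above $2r$. It attains the radius in (1) from almost every such state (Theorem 2). Compared with [7], [8], every agent is placed near the optimum, and the constant is independent of the costs, the digraph and the dynamics.

(3) Suppose that a smooth convex cost and a compact convex region are known to all agents. From a well-separated start, any sequence of descents to local minima, under a barrier weight that is halved at each stage, does as well as the global optimum for bodies $K$ times larger, up to an additive $O(r)$ (Theorem 3). Here $K$ depends only on $d$.

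The proofs adapt two ideas from other fields. Second-order conditions were used in [16] to bound from below the dimension of minimizers of continuum interaction energies. Serre's compensated integrability, [17], which he extended to tensors supported on graphs in [18], bounds a positive stress by its divergence. Lemma 5 is a discrete inequality of that kind and follows the transport proof of the isoperimetric inequality. The new step is to show that the stability of each single agent supplies the nondegeneracy that such an inequality needs.

Section 2 collects the tools, and Section 3 states the problem and its lower bounds. Section 4 contains the algorithm and the theorems. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, the closed ball is $\mathcal B(y,R)$, and $(a)^+=\max(a,0)$. The volume or cardinality of a set is $|\cdot|$. Throughout, $N,d\ge2$ and
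$$d'=\frac d{d-1},\qquad \gamma=\frac1{d+2},\qquad \beta=\frac1{1-\gamma},$$
so that $1<\beta<d'\le2$. For distinct $p_1,\dots,p_N\in\mathbb R^d$, let $p=col(p_1,\dots,p_N)$, $\ell_{ij}=\|p_i-p_j\|$ and $e_{ij}=(p_i-p_j)/\ell_{ij}$.

The positive constants $c,c_0,c_1,c_2$ depend only on $d$, and $c$ may change from line to line. The sign $\lesssim$ hides a constant that may depend on all the data, but not on time.

### 2.2 Convex Analysis and Projection Operation

Let $\mathcal P_\Omega$ be the projection onto a closed convex set $\Omega$. The map $y\mapsto y-\mathcal P_\Omega(y)$ is 1-Lipschitz, and $(\mathcal P_\Omega(y)-y)^\top(z-y)\ge0$ for $z\in\Omega$.

**Lemma 1** (semi-discrete transport, see [19]) Let $\Omega\subset\mathbb R^d$ be compact and convex, let $p_1,\dots,p_N$ be distinct, and let $m_i>0$ with $\sum_im_i=|\Omega|$. There are $h_i\in\mathbb R$ such that the convex cells
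$$\Omega_i=\{z\in\Omega:\ z^\top p_i-h_i\ge z^\top p_j-h_j\ \text{for all }j\}$$
have volumes $m_i$.

Indeed, one takes $h$ to minimize $\int_\Omega\max_i(z^\top p_i-h_i)\,dz+\sum_im_ih_i$.

We also use two classical inequalities. By Hoffman's bound, [20], the distance to the solution set of a solvable system of linear equations and inequalities is at most a constant times the residual. By the Łojasiewicz inequality, [21], if $E$ is $C^1$ and subanalytic near $\bar p$, then $|E-E(\bar p)|^\vartheta\lesssim\|\nabla E\|$ near $\bar p$ for some $\vartheta\in[\frac12,1)$.

### 2.3 Graph Theory

The digraph $\mathcal G$ has weights $a_{ij}\ge0$, with $a_{ij}>0$ when agent $i$ receives from agent $j$. Its Laplacian is given by $(Lw)_i=\sum_ja_{ij}(w_i-w_j)$.

**Lemma 2** ([4]) If $\mathcal G$ is strongly connected, there is a positive vector $\xi$ with $\xi^\top L=0$ and $\sum_i\xi_i=1$. With $\Xi=diag(\xi)$, the matrix $\Xi L+L^\top\Xi$ is positive semidefinite with kernel spanned by $\mathbf 1_N$. Moreover, $e^{-Lt}\to\mathbf 1_N\xi^\top$ exponentially.

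## 3 Problem formulation

Agent $i$ has the dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\tag{1}$$
where $x_i\in\mathbb R^{n_i}$ and the output $y_i\in\mathbb R^d$ is its position. It knows a cost $f_i$ and finitely many constraint functions $g_{ik}$, which define $\mathcal Y_i=\{y:g_{ik}(y)\le0\text{ for all }k\}$. As in [1], the target $y^*$ solves
$$\min f(y)=\sum_{i=1}^Nf_i(y),\qquad\text{s.t.}\quad y\in\mathcal Y=\bigcap_{i=1}^N\mathcal Y_i.\tag{2}$$
We want to bring all outputs as close to $y^*$ as possible, subject to
$$\|y_i(t)-y_j(t)\|\ge r\qquad(i\ne j,\ t\ge0).\tag{3}$$

**Assumption 1** The digraph $\mathcal G$ is strongly connected, and each agent knows $N$ and its own index. Two agents whose outputs are within $5r$ can also exchange a vector of $\mathbb R^d$ in both directions.

**Assumption 2** Each $f_i$ is strongly convex and each $g_{ik}$ is convex. All have locally Lipschitz gradients.

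**Assumption 3** Some $\bar y$ satisfies $g_{ik}(\bar y)<0$ for all $i,k$.

**Assumption 4** Each $(A_i,B_i)$ is stabilizable, and $\operatorname{rank}\begin{bmatrix}A_i&B_i\\C_i&0\end{bmatrix}=n_i+d$.

From now on the unit of length is $2r$, so that $r=\frac12$. Let $\mathcal D=\{p:\ell_{ij}>1\text{ for all }i\ne j\}$. By Assumption 4, agent $i$ can choose $\Upsilon_i$ with $\bar A_i=A_i-B_i\Upsilon_i$ Hurwitz, matrices $\Pi_i,\Psi_i$, and a speed $\nu_i>0$ such that
$$A_i\Pi_i+B_i\Psi_i=0,\qquad C_i\Pi_i=I_d,\qquad \nu_i\int_0^\infty\|C_ie^{\bar A_it}\Pi_i\|\,dt\le\tfrac14.\tag{4}$$
The agent *starts at rest* if $x_i(0)=\Pi_iy_i(0)$.

The next lemma limits what any controller can achieve. Its second part adapts the collinear configurations of [22], [23].

**Lemma 3** (1) Under (3), $\max_i\|y_i-y^*\|\ge r(N^{1/d}-1)/2$.

(2) There is a compact set $\mathcal K\subset\mathcal D$ with the following property. Suppose the outputs of a closed loop depend continuously on $(t,y(0))\in[0,\infty)\times\mathcal K$ and satisfy (3). Then for every $t$ some $y(0)\in\mathcal K$ gives $\max_i\|y_i(t)-y^*\|\ge r(N-1)/2$.

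**Proof 1** The balls $\mathcal B(y_i,r/2)$ have disjoint interiors, and comparing volumes gives part (1).

For unit vectors $\omega_1,\dots,\omega_{N-1}$, set $y_1(0)=0$ and $y_{k+1}(0)=y_k(0)+3^k\omega_k$. These configurations form a compact set $\mathcal K\subset\mathcal D$. Map $(\omega_k)$ to the directions of the vectors $y_{k+1}(t)-y_k(t)$. This self-map of a product of spheres is homotopic to the identity, so it has degree one and is onto. For some initial state all the directions therefore coincide, and then $\|y_N(t)-y_1(t)\|\ge(N-1)r$. ∎

**Remark 1** The best possible radius thus has order at least $rN^{1/d}$. No continuous controller approaches a sublinear radius uniformly over compact sets of initial states. We therefore seek the optimal order from almost every initial state.

## 4 Distributed Collision-Free Optimization Algorithm

Define a barrier on $(1,\infty)$ and two attractions by
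$$\phi(\ell)=\Big(\frac{(2-\ell)^+}{\ell-1}\Big)^{d+1},\qquad V_1(y)=\frac{\|y\|^2}{2N^{2/d}},\qquad V_2(y)=\tfrac12\ln(1+\|y\|^2).\tag{5}$$
The function $\phi$ is Khatib's potential, [9], with the exponent raised to $d+1$. It is $C^2$. For $V=V_1$ or $V=V_2$, the algorithm is
$$\begin{aligned}
u_i&=\Psi_ip_i-\Upsilon_i(x_i-\Pi_ip_i),\\
\dot p_i&=-\frac{\nu_iG_i}{\sqrt{1+\|G_i\|^2}},\qquad G_i=\nabla V(p_i-w_i)+\sum_{j\ne i}\phi'(\ell_{ij})e_{ij},\\
w_i&=\operatorname*{argmin}_{w\in\mathcal Y_i}\{f_i(w)-z_i^iv_i^\top w\},\\
\dot v_i&=-\sum_ja_{ij}(w_i-w_j),\qquad \dot z_i=-\sum_ja_{ij}(z_i-z_j).
\end{aligned}\tag{6}$$
Here $z_i\in\mathbb R^N$ has $i$th entry $z_i^i$. Initially $p_i(0)=y_i(0)$, $v_i(0)=0$, and $z_i(0)$ is the $i$th unit vector.

**Remark 2** The estimate $w_i$ of $y^*$ comes from a dual form of the zero-gradient-sum flow, [3], with the left-eigenvector estimator used in [1], [4]. The speed limit on the reference $p_i$ acts as a simple reference governor, compare [6]. The rule for $G_i$ uses no labels, and with $V_2$ it does not use $N$.

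When all $w_i=y^*$, the vector $G=col(G_1,\dots,G_N)$ is the gradient of
$$E(p)=\sum_iV(p_i-y^*)+\sum_{i<j}\phi(\ell_{ij}),\qquad p\in\mathcal D.\tag{7}$$

### 4.1 Radius of the Stable Equilibria

Let $F=-\phi'\ge0$ be the repulsive force. By comparing volumes, each point of a configuration in $\mathcal D$ has fewer than $5^d$ others within distance 2. The first lemma bounds the stiffness in a direction by the forces acting in that direction.

**Lemma 4** One has $\phi\le F$ and $F^{1-\gamma}\le c(1+\phi)$. Given at most $5^d$ lengths $\ell_j>1$ and unit vectors $e_j$, and a unit vector $\omega$, put $P=\sum_jF(\ell_j)$ and $Q=\sum_jF(\ell_j)|\omega^\top e_j|$. Then
$$\sum_j(\phi''+F)(\ell_j)\,(\omega^\top e_j)^2\le c\,(Q^{1/2}+P^\gamma Q).\tag{8}$$

**Proof 2** With $\tau=(2-\ell)^+/(\ell-1)$,
$$\phi=\tau^{d+1},\qquad F=(d+1)\tau^d(1+\tau)^2,\qquad 0\le\phi''\le c\,\tau^{d-1}(1+\tau)^4.$$
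The first two claims follow. For $\tau\le1$ we get $\phi''+F\le c\tau^{d-1}\le cF^{1/2}$. For $\tau\ge1$ we get $\phi''+F\le c\tau^{d+3}\le cF^{1+\gamma}$. Finally, at $\ell_j$ we have $F^{1/2}(\omega^\top e_j)^2\le Q^{1/2}$ and $F^{1+\gamma}(\omega^\top e_j)^2\le P^\gamma F|\omega^\top e_j|$. Summing gives (8). ∎

For distinct points $p_i$ and arbitrary forces $F_{ij}=F_{ji}\ge0$, define
$$b_i=\sum_{j\ne i}F_{ij}e_{ij},\qquad P_i=\sum_{j\ne i}F_{ij},\qquad Q_i=\min_{\|\omega\|=1}\sum_{j\ne i}F_{ij}|\omega^\top e_{ij}|.\tag{9}$$
These are the net force on agent $i$, its total load, and its load in the weakest direction. For any vectors $T_i$,
$$\sum_ib_i^\top T_i=\sum_{i<j}F_{ij}\,e_{ij}^\top(T_i-T_j).\tag{10}$$

**Lemma 5** Let $\Omega$ and $m_i$ be as in Lemma 1, and let $\alpha_i=m_i^{1/d}/2$. There are points $T_i$ and unit vectors $\omega_i$ such that $T_i\pm\alpha_i\omega_i\in\Omega$ and
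$$\sum_ib_i^\top T_i\ge\sum_i\alpha_i\sum_{j\ne i}F_{ij}|\omega_i^\top e_{ij}|.\tag{11}$$
Consequently,
$$\Big(\sum_iQ_i^{d'}\Big)^{1/d'}\le\sqrt d\,\sum_i\|b_i\|.\tag{12}$$

**Proof 3** The cell $\Omega_i$ lies in a cube whose side is its diameter. Being convex, it contains a segment of length $m_i^{1/d}$, whose ends we write as $T_i\pm\alpha_i\omega_i$. Adding the inequalities that define two cells gives $e_{ij}^\top(z-z')\ge0$ for $z\in\Omega_i$ and $z'\in\Omega_j$. Applying this to the ends of the segments yields
$$e_{ij}^\top(T_i-T_j)\ge\alpha_i|\omega_i^\top e_{ij}|+\alpha_j|\omega_j^\top e_{ij}|.$$
With (10), this proves (11).

Now let $\Omega=[-\frac12,\frac12]^d$, so that $\|T_i\|\le\sqrt d/2$. Then $\sum_im_i^{1/d}Q_i\le\sqrt d\sum_i\|b_i\|$ for all positive $m_i$ with sum one, and by continuity for all nonnegative ones. Taking $m_i$ proportional to $Q_i^{d'}$ gives (12). ∎

We can now prove the central result. It needs only the diagonal blocks of the Hessian.

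**Theorem 1** Let $V=V_1$ or $V_2$. Suppose $p\in\mathcal D$ satisfies $\nabla E(p)=0$ and $\nabla^2_{p_i}E(p)\succeq0$ for every $i$. Then
$$\max_i\|p_i-y^*\|\le c\,N^{1/d},$$
where $c$ depends only on $d$. In particular, this holds at every local minimizer of $E$.

**Proof 4** Translate so that $y^*=0$, and use (9) with $F_{ij}=F(\ell_{ij})$. Put $\theta_i=N^{-2/d}$ for $V_1$ and $\theta_i=(1+\|p_i\|^2)^{-1}$ for $V_2$. In both cases $\theta_i\le1$, $\nabla V(p_i)=\theta_ip_i$ and $\nabla^2V(p_i)\preceq\theta_iI_d$. Stationarity gives
$$\theta_ip_i=b_i,\qquad\text{hence}\qquad\theta_i\|p_i\|\le P_i.\tag{13}$$

*Step 1: a loaded agent is loaded in every direction.* The second derivative of $\phi(\ell_{ij})$, as $p_i$ moves along a unit vector $\omega$, is
$$\Big(\phi''(\ell_{ij})+\frac{F_{ij}}{\ell_{ij}}\Big)(\omega^\top e_{ij})^2-\frac{F_{ij}}{\ell_{ij}}.$$
Only pairs with $1<\ell_{ij}<2$ contribute. Take the direction that attains $Q_i$. The second-order condition and (8) give $P_i/2\le\theta_i+c(Q_i^{1/2}+P_i^\gamma Q_i)$. By Young's inequality the last product contributes at most $P_i/8+cQ_i^\beta$. Thus
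$$P_i\le c\,(\theta_i+Q_i^{1/2}+Q_i^\beta).\tag{14}$$
If $\|p_i\|\ge4$, then $\theta_i\le P_i/4$ by (13). In that case $\theta_i$ can be absorbed as well, and (14) holds without it.

*Step 2: the mean load is bounded.* Let $X=\frac1N\sum_iP_i$. By (10) and (13), $\sum_i\theta_i\|p_i\|^2=\sum_{i<j}F_{ij}\ell_{ij}$, which lies between $NX/2$ and $NX$. For $V_2$ this gives $X\le2$.

For $V_1$, the Cauchy-Schwarz inequality gives
$$\sum_i\|b_i\|\le\Big(\sum_i\theta_i\Big)^{1/2}(NX)^{1/2}=N^{1/d'}X^{1/2}.$$
By (12), $(\frac1N\sum_iQ_i^{d'})^{1/d'}\le cX^{1/2}$. Averaging (14) and using $\beta<d'$, we obtain $X\le c(1+X^{1/4}+X^{\beta/2})$. Since $\beta<2$, in both cases $X\le c_0$.

*Step 3: the load outside a ball.* Let $S(R)=\frac1N\sum_{\|p_i\|>R}P_i$. Fix $\Lambda\ge4$, $R\ge\Lambda N^{1/d}$ and $\eta\in(0,1]$. Put $\sigma=S(R)/\eta$ and $I=\{i:\|p_i\|>(1+\eta)R\}$.

Apply (10) with $T_i=p_i-\mathcal P_{\mathcal B(0,R)}(p_i)$. Each pair contributes at most $2F_{ij}$, and it contributes nothing if both points lie in $\mathcal B(0,R)$. Hence
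$$\sum_i\theta_i\|p_i\|\,(\|p_i\|-R)^+\le2NS(R).\tag{15}$$
For $i\in I$ we have $\theta_i\|p_i\|^2\ge\frac12$ and $1-R/\|p_i\|\ge\eta/2$. So (15) gives $|I|\le8N\sigma$.

Next let $\chi_i=\min\{1,(\|p_i\|-R)^+/(\eta R)\}$, and consider the forces $\tilde F_{ij}=\max(\chi_i,\chi_j)F_{ij}$. Their net forces are
$$\tilde b_i=\chi_i\theta_ip_i+\sum_{j\ne i}(\chi_j-\chi_i)^+F_{ij}e_{ij}.$$
For an interacting pair, $|\chi_i-\chi_j|\le2/(\eta R)$, and this difference vanishes if both points lie in $\mathcal B(0,R)$. Together with (15), this gives $\sum_i\|\tilde b_i\|\le4N\sigma/R$. For $i\in I$ we have $\tilde F_{ij}=F_{ij}$ for all $j$. Applying (12) to $\tilde F$ therefore yields
$$\Big(\frac1N\sum_{i\in I}Q_i^{d'}\Big)^{1/d'}\le\frac{cN^{1/d}\sigma}R\le\frac{c\sigma}\Lambda.\tag{16}$$
For $a\in\{\frac12,\beta\}$, Hölder's inequality now gives
$$\frac1N\sum_{i\in I}Q_i^a\le\Big(\frac{c\sigma}\Lambda\Big)^a(8\sigma)^{1-a/d'}\le c\Lambda^{-1/2}\sigma^{1+a/d}.$$
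Summing (14), without $\theta_i$, over $I$, we arrive at
$$S((1+\eta)R)\le c\Lambda^{-1/2}\big(\sigma^{1+1/(2d)}+\sigma^{1+\beta/d}\big).\tag{17}$$

*Step 4: De Giorgi's iteration.* Let $R_0=\Lambda N^{1/d}$ and $R_{k+1}=(1+2^{-k})R_k$, so that $R_k\le8R_0$. We claim that $S(R_k)\le c_02^{-(2d+1)k}$. Step 2 gives this for $k=0$. If it holds for $k$, then $\sigma\le c_02^{-2dk}$ for $\eta=2^{-k}$, and (17) gives
$$S(R_{k+1})\le c\Lambda^{-1/2}2^{-(2d+1)k}.$$
This closes the induction once $\Lambda$ is large enough, depending only on $d$.

It follows that $S(8R_0)=0$. By (13), every agent with $p_i\ne0$ has $P_i>0$. Hence no agent lies outside $\mathcal B(0,8\Lambda N^{1/d})$. ∎

### 4.2 Convergence of the Closed Loop

The closed-loop analysis needs an exponential rate for the estimates. We include a proof by standard duality arguments.

**Lemma 6** Under Assumptions 1-3, $v$ and $z$ are bounded and $w_i(t)\to y^*$ exponentially.

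**Proof 5** Let $U_i(\lambda)=\max_{w\in\mathcal Y_i}\{\lambda^\top w-f_i(w)\}$. By strong convexity, the maximizer is $\nabla U_i(\lambda)$ and is globally Lipschitz in $\lambda$. So $v$ exists for all time. Put
$$\lambda_i=\xi_iv_i,\qquad \bar w_i=\nabla U_i(\lambda_i),\qquad U=f(y^*)+\sum_iU_i(\lambda_i).$$
Let $\epsilon=\|\bar w-\mathbf 1_N\otimes y^*\|$, and let $\delta$ be the distance from $\bar w$ to the consensus subspace. Since $\dot\lambda=-(\Xi L\otimes I_d)w$, we have $\sum_i\lambda_i=0$ at all times. Comparing each maximum with the value at $y^*$ gives $\epsilon^2\lesssim U$.

By Lemma 2, $z$ is bounded and $z_i^i\to\xi_i$ exponentially. Hence, for some $\iota,\varrho>0$, we have $\|w-\bar w\|\le\varrho e^{-\iota t}\|\lambda\|$ and
$$\dot U\le-\iota\delta^2+\varrho e^{-\iota t}\|\lambda\|^2,\qquad\|\dot\lambda\|\le\varrho(\delta+e^{-\iota t}\|\lambda\|).\tag{18}$$
The second inequality and Gronwall's lemma give $\|\lambda(t)\|^2\lesssim t\int_0^t\delta^2$. Insert this into the first inequality and integrate. Since $U\ge0$, Gronwall's lemma gives $\int_0^\infty\delta^2<\infty$, and then $U$ is bounded. A ball around $\bar y$ lies in every $\mathcal Y_i$, so $\|\lambda\|\lesssim1+U$. Thus $\lambda$ and $\bar w$ are bounded.

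By Assumption 3, there are multipliers $\mu_{ik}\ge0$ with
$$\lambda_i=\nabla f_i(\bar w_i)+\sum_k\mu_{ik}\nabla g_{ik}(\bar w_i),\qquad\mu_{ik}g_{ik}(\bar w_i)=0.$$
They are bounded, because $-\sum_k\mu_{ik}g_{ik}(\bar y)\le(\lambda_i-\nabla f_i(\bar w_i))^\top(\bar w_i-\bar y)$. The KKT conditions of (2) at $y^*$ form a solvable linear system in the multipliers, and $\mu$ satisfies it with a residual $\lesssim\epsilon$. Hoffman's bound gives an exact solution $\mu^*$ with $\|\mu-\mu^*\|\lesssim\epsilon$.

Let $\lambda_i^*=\nabla f_i(y^*)+\sum_k\mu_{ik}^*\nabla g_{ik}(y^*)$. Then $\sum_i\lambda_i^*=0$, $U$ vanishes at $\lambda^*$, and $\|\lambda-\lambda^*\|\lesssim\epsilon$. By convexity,
$$U\le\bar w^\top(\lambda-\lambda^*)\lesssim\delta\epsilon\lesssim\delta\sqrt U.$$
So $U\lesssim\delta^2$. By (18), $U$ decays exponentially, and so do $\epsilon$ and $\|w-\bar w\|$. ∎

**Theorem 2** Let Assumptions 1-4 hold, and let the agents start at rest with pairwise distances above $2r$. Under algorithm (6), the following statements hold.

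(1) The solution exists and is bounded for all $t\ge0$, and (3) is satisfied.

(2) Each $y_i(t)$ converges to a point $y_i^\infty$, and $y^*$ lies in the convex hull of these points. For $V=V_1$, their centroid equals $y^*$.

(3) For all $y(0)$ outside a set of Lebesgue measure zero,
$$\max_i\|y_i^\infty-y^*\|\le c\,rN^{1/d},$$
where $c$ depends only on $d$.

**Proof 6** *Safety.* Write $G=\nabla E(p)+\varepsilon$. Since $\nabla V$ is Lipschitz, Lemma 6 gives $\|\varepsilon\|\lesssim e^{-2\iota t}$ for some $\iota>0$. Along (6),
$$\dot E\le-\sum_i\frac{\nu_i\|G_i\|^2}{\sqrt{1+\|G_i\|^2}}+\sum_i\nu_i\|\varepsilon_i\|.\tag{19}$$
So $E$ stays bounded, and $p$ remains in a compact subset of $\mathcal D$.

The error $\tilde x_i=x_i-\Pi_ip_i$ obeys $\dot{\tilde x}_i=\bar A_i\tilde x_i-\Pi_i\dot p_i$ with $\tilde x_i(0)=0$. It is bounded, and (4) gives $\|y_i-p_i\|\le\frac14$. This proves part (1). It also shows that $\ell_{ij}<2$ implies $\|y_i-y_j\|<5r$, so (6) can be implemented under Assumption 1.

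*Convergence.* Let $H=E(p)+\varrho e^{-2\iota t}$ and $\zeta=\|\nabla E(p)\|+e^{-\iota t}$. Since $G$ is bounded, for large $\varrho$ inequality (19) gives $\zeta^2\lesssim-\dot H$. Also $\|\dot p\|\lesssim\zeta$. Thus $H$ decreases strictly to a limit $H_\infty$, and $E=H_\infty$ on the compact limit set of $p(t)$.

The function $E$ is subanalytic. Covering the limit set by finitely many Łojasiewicz neighborhoods, we get $(H-H_\infty)^\vartheta\lesssim\zeta$ for large $t$, with $\vartheta\in[\frac12,1)$. Therefore
$$\|\dot p\|\lesssim-\frac d{dt}(H-H_\infty)^{1-\vartheta}.$$
So $p(t)$ has finite length and converges to some $p^\infty\in\mathcal D$. As $\zeta^2$ is integrable, $\nabla E(p^\infty)=0$. Then $\dot p\to0$, $\tilde x_i\to0$ and $y_i\to p_i^\infty$. Summing (13) gives $\sum_i\theta_i(p_i^\infty-y^*)=0$, which proves part (2).

*Avoidance of saddles.* By Theorem 1, it remains to show that $\nabla^2E(p^\infty)\succeq0$ for almost every $p(0)$. The autonomous version of this fact is standard, see [24]. Here a cone argument suffices, because $w(t)$ does not depend on $p(0)$.

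Let $\bar p$ be a critical point whose Hessian has a negative eigenvalue. As $(t,p)\to(\infty,\bar p)$, the Jacobian of the equation for $p$ tends to $\mathcal H=-diag(\nu_iI_d)\nabla^2E(\bar p)$. This matrix is self-adjoint for the norm $\|h\|_\nu^2=\sum_i\|h_i\|^2/\nu_i$, and it has a smallest positive eigenvalue $\mu$. Split $h=h_++h_-$ along its positive and nonpositive eigenspaces. Choose an open ball $\mathcal U\subset\mathcal D$ around $\bar p$ and a time $t_0$ such that the Jacobian is within $\mu/2$ of $\mathcal H$, in this norm, on $[t_0,\infty)\times\mathcal U$.

Let two solutions stay in $\mathcal U$ after an integer time $k\ge t_0$, and let $h$ be their difference. Then $D=\|h_+\|_\nu^2-\|h_-\|_\nu^2$ satisfies
$$\dot D\ge2\mu\|h_+\|_\nu^2-\mu\|h\|_\nu^2=\mu D.$$
Since $D$ is bounded, $D(k)\le0$. The positions at time $k$ of all such solutions thus lie on a Lipschitz graph over a subset of a proper subspace, which is a null set. The time-$k$ map is a $C^1$ diffeomorphism onto its image, so their initial values also form a null set.

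Countably many balls $\mathcal U$ cover all such points $\bar p$. The union over these balls and over $k$ is null, which proves part (3). ∎

**Remark 3** In Theorem 2 the inequality constraints hold for $y^*$, and hence for the limiting centroid when $V=V_1$. A single output may end outside $\mathcal Y$, by at most the radius in part (3) when that part applies. The next subsection treats the case in which every body must lie in $\mathcal Y$.

### 4.3 Optimal Placement under the Inequality Constraints

Suppose now that $f$ and $\mathcal Y$ are known to all agents. In this subsection $\mathcal Y$ is any compact convex set, and $f$ is any convex $C^2$ function. Let $M>0$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on $\mathcal Y$. Put $\bar f(p)=\frac1N\sum_if(p_i)$ and
$$J(R)=\min\{\bar f(q):\ \text{the balls }\mathcal B(q_i,R)\text{ lie in }\mathcal Y\text{ and have disjoint interiors}\}.$$
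For $R=0$ this is problem (2). For $R>0$ it is a nonconvex program.

Let $\mathcal Y^-=\{y:\mathcal B(y,10)\subset\mathcal Y\}$, and set $\phi=+\infty$ on $(-\infty,1]$. Define
$$W(p)=\frac1N\Big[\sum_{i<j}\phi(\ell_{ij})+\sum_i\phi\big(10-\operatorname{dist}(p_i,\mathcal Y^-)\big)\Big],\qquad E_\kappa=\bar f+\kappa W.\tag{20}$$
Every $p$ with $W(p)<\infty$ is feasible for $J(r)$. Call $p$ an *agentwise local minimizer* if each $p_i$ is a local minimizer with the others fixed. Every local minimizer has this property.

**Theorem 3** There is a constant $K$, depending only on $d$, with the following property. Suppose $J(Kr)$ is feasible and $W(p^0)=0$. Let $\kappa_k=2^{n-k}M$ for $k=0,\dots,n$, where $\kappa_0\ge\max_{\mathcal Y}f-\min_{\mathcal Y}f$. For $k=1,\dots,n$, let $p^k$ be any agentwise local minimizer of $E_{\kappa_k}$ with $E_{\kappa_k}(p^k)\le E_{\kappa_k}(p^{k-1})$. Then
$$J(r)\le\bar f(p^n)\le J(Kr)+cM.$$

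**Proof 7** *Step 1.* We show that there is $c_2\ge1$ with the following property. If $\kappa\ge M$, $p$ is an agentwise local minimizer of $E_\kappa$ with $W(p)<\infty$, and $\Omega\subset\mathcal Y^-$ is compact and convex, then
$$|\Omega|\ge c_2N(1+W(p))\quad\Longrightarrow\quad E_\kappa(p)\le\max_\Omega f+c_2\kappa.\tag{21}$$
After dividing $f$ by $\kappa$, we may take $\kappa=1$ and $M\le1$.

Let $q_i=\mathcal P_{\mathcal Y^-}(p_i)$. The function $\phi(10-\|\cdot-q_i\|)$ is $C^2$ near $p_i$. It dominates the wall term of agent $i$ and equals it at $p_i$. So $p_i$ remains a local minimizer when it replaces that term.

Treat the wall as a neighbor with index $0$. That is, set $\ell_{i0}=10-\|q_i-p_i\|$, $F_{i0}=F(\ell_{i0})$ and $e_{i0}=(q_i-p_i)/\|q_i-p_i\|$, omitting this neighbor if $\|q_i-p_i\|\le8$. Include it in $P_i$ and $Q_i$, but not in $b_i$. The first-order condition reads
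$$\nabla f(p_i)=b_i+F_{i0}e_{i0}.$$
It implies $F_{i0}\le1+(P_i-F_{i0})$, that is, $P_i-F_{i0}\ge(P_i-1)/2$.

Along a unit vector $\omega$, the new wall term has second derivative at most $\phi''(\ell_{i0})(\omega^\top e_{i0})^2+F_{i0}/8$. As in Step 1 of Proof 4, the second-order condition gives
$$\frac{P_i-1}4\le1+\frac{P_i}8+c\,(Q_i^{1/2}+P_i^\gamma Q_i).$$
Since $Q_i\le P_i$, the square root can be absorbed, and
$$P_i\le c_1(1+P_i^\gamma Q_i).\tag{22}$$

We have $\gamma d\le1-\gamma$, so Lemma 4 gives $\sum_i(1+P_i)^{\gamma d}\le cN(1+W(p))$. For large $c_2$ we can therefore choose volumes $m_i\ge(4c_1)^d(1+P_i)^{\gamma d}$ with sum $|\Omega|$. Then $\alpha_i\ge2c_1P_i^\gamma$ in Lemma 5.

Since $T_i\pm\alpha_i\omega_i\in\mathcal Y^-$, the projection inequality gives $e_{i0}^\top(T_i-p_i)\ge\alpha_i|\omega_i^\top e_{i0}|$. Also $\sum_ib_i^\top p_i\le\sum_iP_i$ by (10). Convexity and (11) now yield
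$$\sum_i\big(f(p_i)-f(T_i)\big)\le\sum_i(b_i+F_{i0}e_{i0})^\top(p_i-T_i)\le\sum_i(P_i-\alpha_iQ_i).$$
Moreover $NW(p)\le\sum_iP_i$, because $\phi\le F$. Adding the two bounds and using (22), we get
$$E_1(p)-\max_\Omega f\le\frac1N\sum_i(2P_i-\alpha_iQ_i)\le2c_1.$$
This proves (21).

*Step 2.* Let $R=Kr\ge20$, $\bar J=J(R)+MR$ and $\Omega=\{y\in\mathcal Y^-:f(y)\le\bar J\}$. Take an optimal placement for $J(R)$ and halve the radii of its balls. Their union lies in $\mathcal Y^-$, and the mean of $f$ over it is at most $\bar J$.

Let $y_0$ minimize $f$ over $\mathcal Y^-$. By Markov's inequality, $f\le2\bar J-f(y_0)$ on at least half of the union. The midpoints between $y_0$ and these points lie in $\Omega$. Hence
$$|\Omega|\ge2^{-d-1}N|\mathcal B(0,R/2)|\ge c_2N(1+2c_2)$$
once $K$ is large enough, depending only on $d$.

*Step 3.* Let $\varrho_k=(E_{\kappa_k}(p^k)-\bar J)/\kappa_k$, so that $\varrho_0\le1$. The descent condition gives
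$$\varrho_{k+1}\le\varrho_k+\frac{\bar f(p^k)-\bar J}{\kappa_k}\le2\varrho_k.$$
We claim that $\varrho_k\le2c_2$ for all $k$. Suppose this holds for $k$. If $\bar f(p^k)\le\bar J$, then $\varrho_{k+1}\le\varrho_k$. Otherwise $W(p^k)\le\varrho_k\le2c_2$, and (21) improves the bound to $\varrho_k\le c_2$; for $k=0$ this is already known. So again $\varrho_{k+1}\le2c_2$.

At $k=n$ we obtain $\bar f(p^n)\le\bar J+2c_2M$, which is the upper bound. The lower bound holds because $W(p^n)<\infty$. ∎

**Remark 4** In the original units, one may take $M=\max_{\mathcal Y}\max(2r\|\nabla f\|,4r^2\|\nabla^2f\|)$ for nonconstant $f$. The additive error is therefore $O(r)$, with no dependence on $N$ for a given $f$ and $\mathcal Y$. The factor $K$ does not depend on $N$, on the conditioning of $f$, or on the shape of $\mathcal Y$.

## 5 Examples

Two examples that can be checked by hand illustrate the results.

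**Example 1** Minimize $E$ over the ordered configurations on a line through $y^*$. A minimizer exists because the sublevel sets of $E$ are compact in $\mathcal D$. All forces at it are parallel to the line, so it is a critical point of $E$. Its radius exceeds $r(N-1)$. Thus the second-order hypothesis of Theorem 1 cannot be dropped.

If all agents have the same cost and constraints, then $w_i\equiv y^*$, and references that start on this line stay on it. For large $N$ the exceptional set in Theorem 2 is therefore not empty in this case. From almost every other start, the radius falls from order $rN$ to order $rN^{1/d}$.

**Example 2** Let an agent carry, in each coordinate, the first plant of [1, Example 1]:
$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}-1\\2\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.$$
Its transfer function is $(s-2)/(s-1)^2$, so it is unstable and not minimum phase. Assumption 4 still holds. One may take $\Pi=[-\frac12\ \ \frac32]^\top$, $\Psi=-\frac12$ and $\Upsilon=[-12\ \ {-4}]$. Then $Ce^{\bar At}\Pi=(1+\frac32t)e^{-t}$, whose integral is $\frac52$. Hence $\nu=\frac1{10}$ satisfies (4), for any number of agents and any digraph.

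## 6 Conclusion

A collision-free algorithm was given for strongly convex distributed optimization with inequality constraints, for heterogeneous linear agents over weight-unbalanced digraphs with two-way exchange at short range. From almost every separated state of rest, it brings every agent as close to the optimum as packing allows, up to a factor that depends only on the dimension. The reason is that a stable agent under load is loaded in every direction, and such agents cannot form a sparse structure. For a common convex cost, the same fact bounds the outcome of a local barrier method by the global optimum for larger bodies.

The constants were not optimized, and no bound on the convergence time was proved. Communication delays, and a version of Theorem 3 with private costs, remain to be studied.
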